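# The sharp iteration exponent of the standard trust region method for ill-posed problems under the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Yuan bounded the stopping index of the standard Gauss–Newton trust region method by $O(\delta^{-2})$, where $\delta$ is the noise level. Their argument uses the tangential cone condition, a lower bound on the linearized residuals and a Lipschitz derivative. We keep the first two hypotheses and determine the best exponent for operators of Hölder class $C^s$, $s>1$. It is $\theta(s)=\max\{1/(s-1),2/s\}$. Thus it equals $1$ for a Lipschitz derivative and keeps falling with further smoothness, although the method uses only first derivatives. For each $s$ and each cone constant, however small, we construct a compact injective operator and a starting point for which the method needs $\delta^{-\theta(s)+o(1)}$ steps. This holds for every sufficiently small initial radius and every admissible choice of the later radii. For small cone constants, Hanke's Levenberg–Marquardt scheme solves the same problem in $O(|\ln\delta|)$ steps.

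## 1. Introduction

Many inverse problems lead to an operator equation

$$F(x)=y, \tag{1}$$

where $F:D(F)\subset X\to Y$ is a nonlinear map between real Hilbert spaces. We suppose that (1) has a solution $x^+$ and that the available data satisfy $\|y_\delta-y\|\leqslant\delta$. If (1) is ill-posed, an iterative method must be stopped early. The discrepancy principle stops it at the first index $k=k(\delta)$ with

$$\|y_\delta-F(x_k)\|\leqslant\tau\delta, \tag{2}$$

where $\tau>1$ is fixed. The growth of $k(\delta)$ as $\delta\to0$ measures the cost of the method. This paper determines the exponent of that growth for the standard trust region method.

Write $J(x)=\frac12\|F(x)-y_\delta\|^2$, $T_k=F'(x_k)$, $\mathrm{res}_k=y_\delta-F(x_k)$ and $R_k=\|\mathrm{res}_k\|$. The trial step $\xi_k$ is a solution of

$$\min\ \psi_k(\xi):=\tfrac12\|\mathrm{res}_k-T_k\xi\|^2\qquad\text{s.t. }\|\xi\|\leqslant\Delta_k. \tag{3}$$

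It is characterized (see [11]) by feasibility and the existence of $\alpha_k\geqslant0$ with

$$(T_k^*T_k+\alpha_kI)\xi_k=T_k^*\,\mathrm{res}_k,\qquad \alpha_k(\Delta_k-\|\xi_k\|)=0. \tag{4}$$

The predicted reduction is therefore

$$\mathrm{Pred}_k:=\psi_k(0)-\psi_k(\xi_k)=\tfrac12\|T_k\xi_k\|^2+\alpha_k\|\xi_k\|^2. \tag{5}$$

It is compared with the actual reduction $\mathrm{Ared}_k=J(x_k)-J(x_k+\xi_k)$ through the ratio $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. We use the form of the method given by Wang and Yuan [12].

**Algorithm 1.1.** *(Standard trust region method)*

*STEP 1 Fix $0<\tau_3<\tau_4<1<\tau_1$, $0\leqslant\tau_0<\tau_2<1$, $x_0$ and $\Delta_0>0$. Put $k=0$.*

*STEP 2 Stop if (2) holds. Otherwise compute $\xi_k$ from (3), and then $r_k$.*

*STEP 3 Put $x_{k+1}=x_k+\xi_k$ if $r_k>\tau_0$, and $x_{k+1}=x_k$ otherwise. Take any*

$$\Delta_{k+1}\in\begin{cases}[\tau_3\|\xi_k\|,\ \tau_4\Delta_k]&\text{if } r_k<\tau_2,\\ [\Delta_k,\ \tau_1\Delta_k]&\text{if } r_k\geqslant\tau_2.\end{cases} \tag{6}$$

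*STEP 4 Increase $k$ by one and return to STEP 2.*

A step is *accepted* if $r_k>\tau_0$ and *successful* if $r_k\geqslant\tau_2$. The case $\tau_0=\tau_2$, allowed in [12], is excluded so that successful steps are always accepted. A *run* is any sequence produced by the algorithm. The choices in (6) may depend on any information, including $F$, $x^+$ and $\delta$.

The nonlinearity is restricted by the tangential cone condition.

**Assumption 1.2.** *The ball $\mathcal B=\{x:\|x-x^+\|\leqslant2\rho\}$ lies in the interior of $D(F)$, we have $\|x_0-x^+\|\leqslant\rho$, and for some $d\in(0,1)$*

$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\leqslant d\|F(x)-F(\hat x)\|,\qquad x,\hat x\in\mathcal B. \tag{7}$$

Put $d_\tau=d+(1+d)/\tau$. The analysis in [12] also postulates that, before termination,

$$\|\mathrm{res}_k-T_k\xi_k\|\geqslant c_1R_k \tag{8}$$

with a constant $c_1<1$. It needs $c_1>d$ for exact data and $c_1>d_\tau$ for noisy data. Finally, it uses the estimate $\mathrm{Ared}_k=\mathrm{Pred}_k+O(\Delta_k^2)$, which a Lipschitz derivative supplies. The proof of [12, theorem 3.1] then gives $k(\delta)=O(\delta^{-2})$.

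Bellavia, Morini and Riccietti [1] noted that (8) is a hypothesis on the run. They enforced it by tying the radius to the gradient, and their estimate of the stopping index is again $O(\delta^{-2})$. This is also the bound for the Landweber iteration [8]. In contrast, Hanke's scheme [7], which imposes equality in (8) and has no ratio test, stops after $O(1+|\ln\delta|)$ steps under a stronger form of (7) (see [10, section 4.1]). One may ask where algorithm 1.1 lies between these two bounds.

The answer depends on smoothness. Let $s=m+\nu$ with an integer $m\geqslant1$ and $0<\nu\leqslant1$. We say that $F$ is *of class $C^s$* on a set if it is $m$ times Fréchet differentiable and $\|F^{(m)}(x)-F^{(m)}(\hat x)\|\leqslant L\|x-\hat x\|^\nu$ there. In particular, class $C^2$ means here that $F'$ is Lipschitz. Class $C^\infty$ means class $C^s$ for all $s$. Define

$$\theta=\theta(s)=\begin{cases}1/(s-1),&1<s\leqslant2,\\ 2/s,&2<s\leqslant\infty.\end{cases} \tag{9}$$

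We prove the following.

- Under assumption 1.2 and (8) with $c_1>d_\tau$, operators of class $C^s$, $s<\infty$, satisfy $k(\delta)=O(\delta^{-\theta(s)})$.
- The exponent cannot be lowered, however small $d$ is. There are a fixed operator and a fixed starting point for which every run with exact data and a small enough initial radius satisfies (8) and takes $\delta^{-\theta(s)+o(1)}$ steps to reach (2).
- In class $C^\infty$, under the same hypotheses, $k(\delta)=O(\delta^{-\varepsilon})$ for every $\varepsilon>0$, but no power of $|\ln\delta|$ is a valid bound.

Lower bounds for trust region methods are known in general optimization. Cartis, Gould and Toint [3, 4] constructed slow examples for the task of finding a small gradient. Jiang, Marumo, Jiang and Takeda [9] treat whole classes of radius policies for exact Hessian models, using examples in which every ratio equals one. Yudin and Gasnikov [13] prove oracle lower bounds for Gauss–Newton type methods with Lipschitz Jacobians. These works do not impose (7). When (7) holds with small $d$, no polynomial oracle bound is possible, since logarithmically many linearizations suffice (proposition 5.1). The delay in our example is caused by the ratio test and the update (6).

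Section 2 contains the upper bound. The example is constructed in section 3 and its runs are analysed in section 4. Section 5 compares the method with other iterations, and section 6 concludes.

## 2. Upper bound for the stopping index

In this section assumption 1.2 holds, $F$ is of class $C^s$ on $\mathcal B$ with $1<s<\infty$, and $M>0$ bounds $\|F'\|$ on $\mathcal B$. We take $0\leqslant\delta\leqslant1$ and $\tau>(1+d)/(1-d)$, so that $d_\tau<1$. The letters $c,C$ denote positive constants that depend only on $s,L,M,\rho,d,\tau,\Delta_0$ and the $\tau_j$. Let $\mathcal B_0=\{x:\|x-x^+\|\leqslant\rho\}$.

Denote the Taylor remainder by $\Gamma(x,\xi)=F(x+\xi)-F(x)-F'(x)\xi$. By (7) and the triangle inequality,

$$\|\Gamma(x,\xi)\|\leqslant\frac d{1-d}\|F'(x)\xi\|,\qquad x,\ x+\xi\in\mathcal B. \tag{10}$$

The first lemma interpolates between (10) and Taylor's formula, in the manner of the Landau–Kolmogorov inequalities. It is the source of the gain for $s>2$.

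**Lemma 2.1.** *Let $x,x+\xi\in\mathcal B_0$, $\xi\neq0$ and $\sigma=\|F'(x)\xi\|/\|\xi\|$. Then*

$$\|\Gamma(x,\xi)\|\leqslant\begin{cases}L\|\xi\|^s,&s\leqslant2,\\ C\sigma^{(s-2)/(s-1)}\|\xi\|^2,&s>2.\end{cases} \tag{11}$$

**Proof.** The first case is Taylor's formula. Let $s>2$. By (10) we may suppose $\sigma>0$. Put $g(t)=\Gamma(x,t\xi/\|\xi\|)$ and $\ell=\rho(\sigma/M)^{1/(s-1)}\leqslant\rho$. On $[0,\ell]$ we have $\|g(t)\|\leqslant C\sigma t$ and

$$\Big\|g(t)-\sum_{j=2}^mg_jt^j\Big\|\leqslant Lt^s\leqslant C\sigma t^2/\ell,$$

where $g_j\in Y$ are the Taylor coefficients. The polynomial is thus bounded by $C\sigma\ell$ on $[0,\ell]$. Take its inner product with a unit vector, rescale to $[0,1]$ and use the equivalence of norms on real polynomials of degree at most $m$. This gives $\|g_j\|\leqslant C\sigma\ell^{1-j}$.

Hence $\|g(t)\|\leqslant C\sigma t^2/\ell$ for $t\leqslant\ell$. If $t=\|\xi\|>\ell$, the same inequality follows from (10). Since $\sigma/\ell=C\sigma^{(s-2)/(s-1)}$, the lemma follows. □

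Let $\xi_k^+=x^+-x_k$. If $x_k\in\mathcal B_0$ and $k<k(\delta)$, then (7) gives

$$\|\mathrm{res}_k-T_k\xi_k^+\|\leqslant\delta+d(R_k+\delta)\leqslant d_\tau R_k. \tag{12}$$

The vector $\min\{1,\Delta_k/\rho\}\,\xi_k^+$ is feasible for (3), and $\psi_k$ is convex. Therefore

$$\mathrm{Pred}_k\geqslant\tfrac12(1-d_\tau^2)R_k^2\min\{1,\Delta_k/\rho\}. \tag{13}$$

**Lemma 2.2.** *Let $k<k(\delta)$ and $x_k,x_k+\xi_k\in\mathcal B_0$. If step $k$ is unsuccessful, then $\|\xi_k\|\geqslant c_*R_k^\theta$ with a constant $c_*>0$.*

**Proof.** Put $\Gamma=\Gamma(x_k,\xi_k)$ and $\sigma=\|T_k\xi_k\|/\|\xi_k\|$. By (5), $\|T_k\xi_k\|\leqslant R_k$, so $\|\Gamma\|\leqslant CR_k$ by (10). As $r_k<\tau_2$,

$$(1-\tau_2)\mathrm{Pred}_k<\mathrm{Pred}_k-\mathrm{Ared}_k\leqslant R_k\|\Gamma\|+\tfrac12\|\Gamma\|^2\leqslant CR_k\|\Gamma\|.$$

We have $\|\xi_k\|\leqslant\min\{\Delta_k,2\rho\}$. Hence (5) and (13) yield

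$$\sigma^2\|\xi_k\|^2+R_k^2\|\xi_k\|\leqslant CR_k\|\Gamma\|.$$

Now insert (11). If $s\leqslant2$, the second term on the left gives $R_k\leqslant C\|\xi_k\|^{s-1}$. If $s>2$, the first term gives $\sigma^{s/(s-1)}\leqslant CR_k$, and then the second gives

$$R_k\leqslant C\sigma^{(s-2)/(s-1)}\|\xi_k\|\leqslant CR_k^{1-2/s}\|\xi_k\|.$$

In both cases the assertion follows. □

**Theorem 2.3.** *Under the hypotheses of this section, suppose that $x_k+\xi_k\in\mathcal B_0$ for all $k<k(\delta)$. This is true, in particular, if (8) holds with $c_1>d_\tau$. Then $k\leqslant CR_k^{-\theta}$ for all $k<k(\delta)$. Consequently*

$$k(\delta)\leqslant C\delta^{-\theta(s)},\qquad 0<\delta\leqslant1. \tag{14}$$

**Proof.** We first check the claim about (8), by the monotonicity argument of [7]. Let $x_k\in\mathcal B_0$. By (8) and (12), $\psi_k(\xi_k^+)<\psi_k(\xi_k)$. Since $\psi_k$ is convex with gradient $-\alpha_k\xi_k$ at $\xi_k$, we get $(\xi_k,\xi_k^+-\xi_k)>0$. Thus $\|\xi_k^+-\xi_k\|\leqslant\|\xi_k^+\|$, and the claim follows by induction.

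The residuals do not increase, and $R_0\leqslant\bar R:=M\rho+1$. Put

$$\omega=\min\{\tau_3c_*,\ \Delta_0\bar R^{-\theta},\ \rho\bar R^{-\theta}\}.$$

Lemma 2.2 and (6) give $\Delta_k\geqslant\omega R_k^\theta$ by induction.

Fix $k<k(\delta)$. If a step $j<k$ is successful, (13) shows that $R_{j+1}^2\leqslant R_j^2(1-cR_j^\theta)$, and hence

$$R_{j+1}^{-\theta}\geqslant R_j^{-\theta}+c\theta/2.$$

So the number $N_{\rm s}$ of successful steps before $k$ is at most $CR_k^{-\theta}$. The number $N_{\rm u}$ of unsuccessful ones is estimated as usual (cf [6]), from

$$\omega R_k^\theta\leqslant\Delta_k\leqslant\Delta_0\tau_1^{N_{\rm s}}\tau_4^{N_{\rm u}}.$$

Taking logarithms and using $\ln t\leqslant t$ gives $N_{\rm u}\leqslant CR_k^{-\theta}$. Hence $k\leqslant CR_k^{-\theta}$, and (14) follows because $R_k>\tau\delta$. □

## 3. Construction of a slow example

The main result is that the exponent in (14) is the best possible.

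**Theorem 3.1.** *Let $1<s\leqslant\infty$ and $0<d<1$. There are a separable infinite-dimensional Hilbert space $X$ and a compact injective operator $F:X\to X$, with $F(0)=0$, which is of class $C^s$ and satisfies (7) on all of $X$, and which has the following property.*

*Let $x^+=0$ and $y_\delta=y=0$. Let the parameters $\tau_0,\dots,\tau_4$, $\tau>1$, $c_1\in(0,1)$ and $\rho>0$ be given. Then there are a point $x_0$ with $\|x_0\|\leqslant\rho$ and constants $\bar\Delta,\bar\delta,C>0$ such that, for $0<\Delta_0\leqslant\bar\Delta$ and $0<\delta\leqslant\bar\delta$, every run of algorithm 1.1 from $x_0$ satisfies (8) at every step, and*

$$k(\delta)\geqslant\begin{cases}\delta^{-\theta(s)}\exp(-C|\ln\delta|^{2/3}),&s<\infty,\\ \exp(|\ln\delta|^{2/3}),&s=\infty.\end{cases} \tag{15}$$

*The bound remains true if only accepted steps are counted.*

We first describe the idea. The operator is a direct sum of blocks, each with a scalar variable $a$ and a vector variable $b$. The residual decreases as $a$ decreases. In the variable $b$, the curvature of $J$ is dominated by the second-order term that the Gauss–Newton model omits. A long step in $a$ therefore amplifies $b$, as happens in large-residual least squares problems [5, chapter 10].

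A well-chosen sequence of radii might keep $b$ near zero in spite of this instability. To prevent that, each short interval of values of $a$ excites its own coordinate of $b$, which has been exactly zero until then. Revealing coordinates one at a time is a familiar device in oracle lower bounds (see [2]). Here it will show that the radius cannot climb through a certain range of values.

For integers $i\geqslant1$ put

$$\sigma_i=2^{-i},\qquad\Lambda_i=\exp(i^{2/3}),\qquad\eta_i=i^{-i}.$$

Define heights $p_i$ and widths $\ell_i$ by

$$\begin{aligned}
&\ell_i=(\sigma_i\Lambda_i^8)^{1/(s-1)},&&p_i=\ell_i^s&&\text{if }1<s\leqslant2,\\
&p_i=\sigma_i\Lambda_i^{-8},&&\ell_i=p_i^{1/s}&&\text{if }2<s<\infty,\\
&p_i=\sigma_i\Lambda_i^{-8},&&\ell_i=\Lambda_i^{-16}&&\text{if }s=\infty.
\end{aligned}$$

We use only indices $i\geqslant i_0$, where $i_0\geqslant5$ is large in terms of $s$ and $d$. In all three cases we then have

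$$\ell_i\leqslant\Lambda_i^{-16},\qquad \Lambda_i^8p_i\leqslant\sigma_i\leqslant\Lambda_i^{-8}p_i/\ell_i. \tag{16}$$

Next put

$$\kappa_i=p_i/\ell_i^2,\qquad\mu_i=ip_i/\ell_i,\qquad w_i=\sigma_i/\kappa_i,\qquad D_i=\Lambda_i^6w_i. \tag{17}$$

From (16),

$$D_i\leqslant\Lambda_i^{-2}\ell_i\leqslant\Lambda_i^{-18},\qquad\mu_i\geqslant\Lambda_i^8\sigma_i,\qquad\mu_i^2\leqslant i^2\Lambda_i^{-8}\sigma_i\kappa_i. \tag{18}$$

The definitions also give $\mu_i\to0$ and

$$\ln D_i=-\theta i\ln2+O(i^{2/3}),\qquad D_i/D_{i+1}\to2^\theta. \tag{19}$$

For $s=\infty$ we have exactly $D_i=\Lambda_i^{-18}$. With $\vartheta=\theta+1$, we take $i_0$ so large that $D_i\leqslant3^\vartheta D_{i+1}$ and $\mu_i^2\geqslant2^\vartheta\sigma_i^2$ for all $i\geqslant i_0$.

Two further facts will be used freely. Each of the above sequences other than $\eta_i$ changes by a bounded factor when $i$ changes by a bounded amount. The sequence $\eta_i$ tends to zero faster than any fixed product of powers of the others.

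Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ such that

- $\chi=1$ on $[\mathrm e^{-16},2/3]$ and $\operatorname{supp}\chi\subset[\mathrm e^{-17},3/4]$;
- $\zeta=1$ on $[-1/2,1/2]$ and $\operatorname{supp}\zeta\subset(-1,1)$.

Let $Z_i$ be a Euclidean space with norm $|\cdot|$ and orthonormal basis $e_j$, $0\leqslant j\leqslant\lceil1/w_i\rceil$. Put $Q(z)=\frac12|z|^2\zeta(|z|^2/2)$, so that $Q(z)=\frac12|z|^2$ for $|z|\leqslant1$. For $a\in\mathbb R$ and $b\in Z_i$ define

$$\gamma_i(a)=\eta_i\sum_j\zeta(a/w_i-j)\,e_j,\qquad
\phi_i(a,b)=p_i\,\chi(ia)\,Q\Big(\frac{b-\gamma_i(a)}{\ell_i}\Big). \tag{20}$$

At most two terms of the sum are nonzero, so $|\gamma_i|\leqslant2\eta_i$. Also $0\leqslant\phi_i\leqslant p_i$. On the Hilbert sum $X=\bigoplus_{i\geqslant i_0}(\mathbb R\oplus Z_i)$, with elements $x=(a_i,b_i)_i$, let

$$F(x)=\big(\sigma_ia_i+\phi_i(a_i,b_i),\ \mu_ib_i\big)_i. \tag{21}$$

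**Lemma 3.2.** *If $i_0$ is large enough, then $F(0)=0$, and $F$ is compact, injective, of class $C^s$ and satisfies (7) on $X$. Moreover, with $C$ independent of $i$ and $i_0$,*

$$|\partial_a\phi_i|\leqslant C\sigma_i/i,\qquad|\nabla_b\phi_i|\leqslant Cp_i/\ell_i=C\mu_i/i. \tag{22}$$

**Proof.** Each derivative of $Q$ is bounded independently of the dimension. We have $|\gamma_i^{(j)}|\leqslant C_j\eta_iw_i^{-j}$, which is bounded in $i$ for each $j$, and $i\leqslant1/\ell_i$. The product and chain rules give

$$\|\phi_i^{(j)}\|\leqslant C_jp_i\ell_i^{-j},\qquad j\geqslant0,$$

and also $|\partial_a\phi_i|\leqslant Cp_i\big(i+\eta_i/(\ell_iw_i)\big)$. With (16), this proves (22).

If $s=m+\nu<\infty$, then $p_i=\ell_i^s$. The derivatives of $\phi_i$ up to order $m$ are thus uniformly bounded. At two points a distance $t$ apart, the values of $\phi_i^{(m)}$ differ by at most

$$C\min\{\ell_i^\nu,\ \ell_i^{\nu-1}t\}\leqslant Ct^\nu.$$

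The norm of a block diagonal multilinear map is at most the supremum of the norms of its blocks. The uniform estimates therefore allow us to differentiate (21) $m$ times block by block, and they show that $F$ is of class $C^s$. If $s=\infty$, then $p_i\ell_i^{-j}$ is bounded for every $j$, and the same argument applies to all orders.

Let $Ax=(\sigma_ia_i,\mu_ib_i)_i$. This linear operator is compact and injective. By (22), $\|(F'(x)-A)\xi\|\leqslant\varepsilon\|A\xi\|$ for all $x,\xi$, with $\varepsilon=C/i_0$. Integration along segments gives

$$(1-\varepsilon)\|A\xi\|\leqslant\|F(x+\xi)-F(x)\|\leqslant(1+\varepsilon)\|A\xi\|,\qquad\|\Gamma(x,\xi)\|\leqslant2\varepsilon\|A\xi\|.$$

So $F$ is compact and injective for $\varepsilon<1$, and (7) holds once $2\varepsilon/(1-\varepsilon)\leqslant d$. Finally, $F(0)=0$ because $\chi(0)=0$. □

## 4. Lower bound for every choice of radii

The operator is now fixed and $y_\delta=0$. We disregard the stopping test, since a stopped run is an initial part of an unstopped one. For a large integer $n_0\geqslant i_0+12$, take

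$$t_0=4^{n_0},\qquad x_0=\Big(\frac1{i(1+\sigma_i^2t_0)},\ 0\Big)_i,\qquad0<\Delta_0\leqslant\bar\Delta:=D_{n_0}\Lambda_{n_0}^{-2}. \tag{23}$$

By dominated convergence, $\|x_0\|\to0$ as $n_0\to\infty$.

We measure progress by a clock. Put $t_{k+1}=t_k+1/\alpha_k$ if step $k$ is accepted, and $t_{k+1}=t_k$ otherwise. Lemma 4.1 will show that $\alpha_k>0$. The *level* $n_k$ is the integer with $4^{n_k}\leqslant t_k<4^{n_k+1}$, so that $1\leqslant\sigma_{n_k}^2t_k<4$. Let $k^*$ be the first index with $\Delta_k>D_{n_k}$, or $\infty$ if there is none. The aim is to prove that $k^*=\infty$.

In lemmas 4.1–4.3, constants may depend on $F$ and the $\tau_j$, but not on $n_0$, $k$ or the run. The symbol $o(1)$ denotes a quantity that tends to zero as the level tends to infinity, with the same uniformity. All levels are at least $n_0$, which is taken sufficiently large.

When $k$ is fixed we write $n=n_k$, $x_k=(a_i,b_i)_i$, $b=(b_i)_i$ and $\xi_k=(u_i,z_i)_i$. We put $\chi_i=\chi(ia_i)$ and evaluate $\gamma_i$ and $\phi_i$ at $x_k$. Block $i$ is called *active* if $\mathrm e^{-17}\leqslant ia_i\leqslant3/4$. In an inactive block, $\chi_i$, $\phi_i$ and the derivative of $\phi_i$ vanish. Put

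$$f_i=\sigma_ia_i+\phi_i,\qquad v_i=f_i+(\sigma_i+\partial_a\phi_i)u_i+(\nabla_b\phi_i,z_i).$$

Then $F(x_k)+T_k\xi_k=(v_i,\mu_i(b_i+z_i))_i$, and (4) reads

$$\alpha_ku_i=-v_i(\sigma_i+\partial_a\phi_i),\qquad(\mu_i^2+\alpha_k)z_i=-\mu_i^2b_i-v_i\nabla_b\phi_i. \tag{24}$$

We begin by describing the iterates up to the index $k^*$.

**Lemma 4.1.** *(i) Let $k\leqslant k^*$. Then $\|b\|\leqslant C_0D_n$ for a constant $C_0\geqslant1$, and for all $i$*

$$\mathrm e^{-2\sigma_i^2t_k}\leqslant ia_i\leqslant(1+\sigma_i^2t_k/2)^{-1}, \tag{25}$$

$$\phi_i=\tfrac12\chi_i\kappa_i|b_i-\gamma_i|^2,\qquad\nabla_b\phi_i=\chi_i\kappa_i(b_i-\gamma_i). \tag{26}$$

*Block $n$ is active. Every active block satisfies $n-12\leqslant i\leqslant n+2$ and $|b_i|\leqslant\ell_i$.*

*(ii) Let $k<k^*$. Then $\alpha_k>0$, $\|\xi_k\|=\Delta_k$ and*

$$1/\alpha_k\leqslant Cn\,t_k\Delta_k\leqslant t_k. \tag{27}$$

*In every active block,*

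$$v_i=\sigma_ia_i(1+o(1)),\qquad \alpha_ku_i=-\sigma_i^2a_i(1+o(1)). \tag{28}$$

*In every block, $u_i<0$ and*

$$z_i=-G_i(b_i-\lambda_i\gamma_i),\qquad G_i=\frac{\mu_i^2+v_i\chi_i\kappa_i}{\mu_i^2+\alpha_k}>0,\qquad\lambda_i=\frac{v_i\chi_i\kappa_i}{\mu_i^2+v_i\chi_i\kappa_i}\in[0,1). \tag{29}$$

**Proof.** Let $S=2\mathrm e^{17}$ and $K=1+\sup\{D_j/D_i:i,j\geqslant i_0,\ |i-j|\leqslant12\}$. We prove (25) by induction on $k$, together with

$$|b_i|\leqslant KD_i\min\Big\{1,\Big(\frac{2S}{\sigma_i^2t_k}\Big)^{\vartheta}\Big\}\ \text{ for all }i,\qquad b_i=0\ \text{ for }i>n+2. \tag{30}$$

Both hold for $k=0$. Suppose that they hold at $k$.

*Assertion (i).* By (25), $\mathrm e^{-8}\leqslant na_n\leqslant2/3$, so block $n$ is active. For any active block, (25) gives $1/8<\sigma_i^2t_k\leqslant S<4^{13}$, whence $n-12\leqslant i\leqslant n+2$. By (30),

$$\|b\|\leqslant CD_n+C\sum_{i\leqslant n}4^{-\vartheta(n-i)}D_i\leqslant CD_n\sum_{j\geqslant0}(3/4)^{\vartheta j}\leqslant C_0D_n.$$

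In an active block, (18) gives $|b_i|+|\gamma_i|\leqslant(K+1)D_i<\ell_i$. This proves (26) there. In an inactive block (26) is trivial.

*Assertion (ii).* Let $k<k^*$ and let block $i$ be active. Then $|u_i|,|z_i|\leqslant D_n\leqslant\ell_i$. By (16) and (22),

$$|v_i-\sigma_ia_i|\leqslant p_i+C\sigma_i\ell_i+Cp_i\leqslant C\sigma_i\Lambda_i^{-8}.$$

Since $a_i\geqslant\mathrm e^{-17}/i$, this and (24) prove (28). Taking $i=n$ shows that $\alpha_k>0$ and $\alpha_k\Delta_k\geqslant c\sigma_n^2/n$. This gives (27), because $n\Delta_k\leqslant nD_n=o(1)$. By (4), $\|\xi_k\|=\Delta_k$.

Formula (29) follows from (24) and (26). Put $h=1/\alpha_k$. In an inactive block, (24) reduces to

$$a_i+u_i=\frac{a_i}{1+\sigma_i^2h},\qquad b_i+z_i=\frac{b_i}{1+\mu_i^2h}. \tag{31}$$

Hence $u_i<0$ in all blocks.

*Passage to $k+1$.* Only an accepted step needs to be considered. In an active block, $\sigma_i^2h\leqslant Sh/t_k=o(1)$. So (28) in active blocks, and (31) in the others, give

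$$\mathrm e^{-2\sigma_i^2h}\leqslant\frac{a_i+u_i}{a_i}\leqslant(1+\sigma_i^2h/2)^{-1}.$$

Multiplying this by (25) proves (25) at $k+1$.

For (30), suppose first that $\sigma_i^2t_k\leqslant S$. Then $\sigma_i^2t_{k+1}\leqslant2S$, and we must show that $|b_i+z_i|\leqslant KD_i$. For an inactive block this follows from (31). For an active block we use (29). If $G_i\leqslant1$, then $b_i+z_i$ is a convex combination of $b_i$ and $\lambda_i\gamma_i$. If $G_i>1$, then

$$|b_i+z_i-\lambda_i\gamma_i|=(G_i-1)|b_i-\lambda_i\gamma_i|\leqslant|z_i|\leqslant D_n.$$

In either case $|b_i+z_i|\leqslant\max\{|b_i|,D_n+2\eta_i\}\leqslant KD_i$.

Suppose next that $\sigma_i^2t_k>S$. Then the block is inactive and $\mu_i^2t_k\geqslant2^\vartheta$. As $h\leqslant t_k$,

$$1+\mu_i^2h\geqslant1+2^\vartheta h/t_k\geqslant(t_{k+1}/t_k)^\vartheta,$$

so (31) preserves the bound in (30). Finally, blocks with $i>n+2$ are inactive and keep $b_i=0$. □

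The ratio test enters in the next lemma. It limits the part of $J$ that a run can accumulate in the variables $b_i$.

**Lemma 4.2.** *For $k<k^*$,*

$$\mathrm{Pred}_k\leqslant C\sigma_n^2(\Lambda_n^3\Delta_k+D_n). \tag{32}$$

**Proof.** Write $J(x_k)=J_0(x_k)+E_k$, where

$$J_0(x)=\tfrac12\sum_i\sigma_i^2a_i^2,\qquad E_k=\sum_i\big(\sigma_ia_i\phi_i+\tfrac12\phi_i^2+\tfrac12\mu_i^2|b_i|^2\big).$$

All terms of $E_k$ are nonnegative. The main task is to show that

$$E_k\leqslant CD_n/t_k. \tag{33}$$

By (25), $\sigma_i^2a_i\leqslant2/(it_k)$. As $i_0\geqslant5$, this gives $\|\nabla J_0(x_k)\|\leqslant1/t_k$. The convexity of $J_0$ then yields

$$E_{k+1}\leqslant E_k+\Delta_k/t_k-\big(J(x_k)-J(x_{k+1})\big). \tag{34}$$

The last bracket is nonnegative, and it is at least $\tau_2\mathrm{Pred}_k$ in a successful step. Put

$$C_1=\frac2{1-\tau_4},\qquad C_2=\frac{2+C_1\tau_1}{\tau_2},\qquad P_k=E_k+C_1\frac{\Delta_k}{t_k}.$$

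Call step $k$ *flat* if it is successful and $\mathrm{Pred}_k<C_2\Delta_k/t_k$. Every step that is not flat satisfies

$$P_{k+1}\leqslant P_k-\Delta_k/t_k. \tag{35}$$

Indeed, for an unsuccessful step, (6) and (34) give $P_{k+1}\leqslant E_k+(1+C_1\tau_4)\Delta_k/t_k$, and $1+C_1\tau_4=C_1-1$. For a successful step that is not flat, they give

$$P_{k+1}\leqslant E_k+(1+C_1\tau_1-\tau_2C_2)\Delta_k/t_k=E_k-\Delta_k/t_k.$$

To treat a flat step, test the model at $\tilde\xi=(0,-b_i)_i$. By (26), the $i$th block of $F(x_k)+T_k\tilde\xi$ is

$$\big(\sigma_ia_i+\tfrac12\chi_i\kappa_i(|\gamma_i|^2-|b_i|^2),\ 0\big).$$

In an active block, $\kappa_i|b_i|^2\leqslant p_i\leqslant\sigma_ia_i$, so the first entry lies between $0$ and $\sigma_ia_i+2\kappa_i\eta_i^2$. There are at most 15 active blocks. The smallness of $\eta_i$ thus gives

$$\psi_k(\tilde\xi)\leqslant J_0(x_k)+D_n/t_k.$$

The number $\Delta_k/(C_0D_n)$ is at most one, and its product with $\tilde\xi$ is feasible for (3). By convexity,

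$$\mathrm{Pred}_k\geqslant\frac{\Delta_k}{C_0D_n}\Big(E_k-\frac{D_n}{t_k}\Big).$$

So $E_k\leqslant CD_n/t_k$ at a flat step. Using (34) and $t_{k+1}\leqslant2t_k$, we conclude that

$$P_j\leqslant CD_{n_j}/t_j \tag{36}$$

whenever step $j-1<k^*$ is flat. Inequality (36) also holds for $j=0$, by (23), since then $b=0$ and $\phi_i\leqslant2\kappa_i\eta_i^2$ in the active blocks.

Now let $k<k^*$ be arbitrary. Let $j\leqslant k$ be the largest index such that $j=0$ or step $j-1$ is flat. By (35),

$$E_k+\sum_{l=j}^{k-1}\Delta_l/t_l\leqslant P_j.$$

We claim that $t_k\leqslant2t_j$. If not, let $k'\leqslant k$ be the first index with $t_{k'}>2t_j$. Then (27) and (36) give

$$t_j<t_{k'}-t_j\leqslant Cn_jt_j^2\sum_{l=j}^{k'-1}\Delta_l/t_l\leqslant Cn_jD_{n_j}t_j=o(1)\,t_j,$$

a contradiction. Hence $t_k\leqslant2t_j$ and $n_k\leqslant n_j+1$, so (33) follows from (36).

It remains to deduce (32). Since $\frac12(f_i^2-v_i^2)\leqslant f_i(f_i-v_i)$ and $0<f_i\leqslant2\sigma_ia_i$,

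$$\mathrm{Pred}_k\leqslant\sum_if_i|f_i-v_i|+E_k\leqslant\frac{4\Delta_k}{t_k}+2\Delta_k\sum_{i\ \mathrm{active}}\sigma_ia_i|\nabla_b\phi_i|+E_k.$$

By (26), $|\nabla_b\phi_i|^2\leqslant2\kappa_i\phi_i$. Also $a_i\leqslant1$ and $\sigma_i\kappa_i=\sigma_i^2/w_i$. For an active block, (33) therefore gives

$$(\sigma_ia_i|\nabla_b\phi_i|)^2\leqslant2\sigma_i\kappa_iE_k\leqslant C\sigma_n^4D_n/w_n=C\sigma_n^4\Lambda_n^6.$$

As $1/t_k\leqslant\sigma_n^2$, this proves (32). □

We can now show that the radius stays below $D_{n_k}$ forever.

**Lemma 4.3.** *In every run, $k^*=\infty$.*

**Proof.** Suppose that $k^*<\infty$. Put $n=n_{k^*}$ and $N=\lfloor n^{2/3}/\ln\tau_1\rfloor$, so that $\tau_1^N\leqslant\Lambda_n$. Let $j\geqslant0$ be the smallest index such that at most $N$ of the steps $j,\dots,k^*-1$ are accepted. We call these steps the window.

An accepted step raises the level by at most one. So all levels in the window lie between $n-N\geqslant n/2$ and $n$. By (18) and (27), each accepted step in the window multiplies the clock by at most $1+o(1)/n$. Hence $t_{k^*}\leqslant2t_j$, and the index $i:=n_j$ equals $n-1$ or $n$.

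The radius grows only in accepted steps, and by a factor of at most $\tau_1$. Therefore

$$\Delta_l\geqslant\tau_1^{-N}\Delta_{k^*}>D_n/\Lambda_n,\qquad j\leqslant l<k^*. \tag{37}$$

By (23) this excludes $j=0$. Thus the window contains exactly $N$ accepted steps, say $k_1<\dots<k_N$.

Consider block $i$ at a step $l$ of the window. We have $1\leqslant\sigma_i^2t_l<8$, so (25) gives $\mathrm e^{-16}\leqslant ia_i\leqslant2/3$ and $\chi_i=1$. By (5), (32) and (37),

$$\alpha_l\leqslant\frac{\mathrm{Pred}_l}{\Delta_l^2}\leqslant\frac{C\sigma_i^2\Lambda_i^4}{D_i}=C\sigma_i\kappa_i\Lambda_i^{-2}.$$

By (18), $\mu_i^2$ satisfies the same bound. Now (28) and (29) yield

$$-u_i\geqslant\frac{c\Lambda_i^2}{i}\,w_i\geqslant2w_i,\qquad
G_i\geqslant G_i\lambda_i=\frac{v_i\kappa_i}{\mu_i^2+\alpha_l}\geqslant\frac{c\Lambda_i^2}{i}\geqslant\Lambda_i+1. \tag{38}$$

Denote block $i$ of $x_l$ by $(a^l,b^l)$. Let $q$ be an integer nearest to $a^{k_2}/w_i$. Since $0<a^{k_2}\leqslant1$, the basis vector $e_q$ exists. Put $\beta_l=(b^l,e_q)$.

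The sequence $a^l$, $0\leqslant l\leqslant k^*$, is nonincreasing. By (38) it drops by at least $2w_i$ at each of the steps $k_1$ and $k_2$. Hence $(\gamma_i(a^l),e_q)$ equals $\eta_i$ for $l=k_2$ and vanishes at every other accepted step $l<k^*$. By (29), an accepted step gives

$$\beta_{l+1}=(1-G_i)\beta_l+G_i\lambda_i\,(\gamma_i(a^l),e_q),$$

with $G_i$ and $\lambda_i$ evaluated at step $l$.

As $\beta_0=0$, we get $\beta_{k_2}=0$, and then $\beta_{k_2+1}\geqslant\eta_i$ by (38). Each of the steps $k_3,\dots,k_N$ multiplies $|\beta_l|$ by at least $\Lambda_i$. Thus

$$\ln|\beta_{k^*}|\geqslant(N-2)i^{2/3}-i\ln i>0,$$

because $Ni^{2/3}$ has order $i^{4/3}$. But lemma 4.1 gives $|\beta_{k^*}|\leqslant C_0D_n<1$. This contradiction proves the lemma. □

**Proof of theorem 3.1.** The properties of $F$ were established in lemma 3.2. By lemma 4.3, lemmas 4.1 and 4.2 apply at every step. From (25),

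$$R_k\geqslant f_{n_k}\geqslant\mathrm e^{-8}\sigma_{n_k}/n_k. \tag{39}$$

Together with (18) and (32), this gives

$$1-\frac{\|\mathrm{res}_k-T_k\xi_k\|^2}{R_k^2}=\frac{2\,\mathrm{Pred}_k}{R_k^2}\leqslant Cn_k^2\Lambda_{n_k}^3D_{n_k}=o(1).$$

We can therefore fix $n_0$ so large that $\|x_0\|\leqslant\rho$ and (8) holds at every step of every run.

Let $n$ be the largest integer with $\mathrm e^{-8}2^{-n}/n>\tau\delta$. For small $\delta$ we have $n>n_0$ and

$$n\ln2=|\ln\delta|+O(\ln|\ln\delta|).$$

By (39), the run cannot stop until its level exceeds $n$. By (27), it enters level $n$ with $t_k<2\cdot4^n$, and each accepted step at that level advances the clock by at most $CnD_n4^n$. At least $c/(nD_n)$ accepted steps are thus needed to reach $4^{n+1}$. Now (15) follows from (19) if $s<\infty$, and from $D_n=\Lambda_n^{-18}$ if $s=\infty$. □

Combining theorems 2.3 and 3.1 gives the exact exponent.

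**Corollary 4.4.** *In theorem 3.1, let $d_\tau<c_1$ and fix $\Delta_0\leqslant\bar\Delta$. Then, uniformly over all runs,*

$$\lim_{\delta\to0}\frac{\ln k(\delta)}{|\ln\delta|}=\theta(s).$$

*For $s=\infty$, the index $k(\delta)$ nevertheless grows faster than every power of $|\ln\delta|$.*

## 5. Comparison with other iterations

The example is easy to solve if the radius is chosen differently. The following is a short version of the known residual estimate for Hanke's scheme [7, 10].

**Proposition 5.1.** *Let $F$ satisfy (7) on $X$ with $d\leqslant1/5$, let $y_\delta=y$ and suppose $R_k>0$. Then there is a radius for which the solution of (3) satisfies $\|\mathrm{res}_k-T_k\xi_k\|=R_k/2$. This step has $\|y-F(x_k+\xi_k)\|\leqslant3R_k/4$ and $r_k\geqslant7/12$. An iteration that always takes such steps has $k(\delta)=O(|\ln\delta|)$.*

**Proof.** Let $\xi(\alpha)=(T_k^*T_k+\alpha I)^{-1}T_k^*\,\mathrm{res}_k$. The norm $\|\mathrm{res}_k-T_k\xi(\alpha)\|$ is continuous in $\alpha>0$ and tends to $R_k$ as $\alpha\to\infty$. As $\alpha\to0$, it tends to the distance from $\mathrm{res}_k$ to the range of $T_k$, which is at most $dR_k$ by (7). So it equals $R_k/2$ for some $\alpha$, and we take the radius $\|\xi(\alpha)\|$.

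By (5) and (10), $\|\Gamma(x_k,\xi_k)\|\leqslant R_k/4$. The new residual is thus at most $3R_k/4$. Finally, $\mathrm{Pred}_k=\frac38R_k^2$ and $\mathrm{Ared}_k\geqslant\frac7{32}R_k^2$. □

Take $d\leqslant1/5$ in theorem 3.1, with the usual value $\tau_2=1/4$. At every iterate of a slow run there is then a radius whose step would be successful and would remove at least a quarter of the residual. By corollary 4.4, no sequence of updates (6) achieves a comparable rate.

**Remark 5.2.** For $s<3/2$ we have $\theta(s)>2$. On the example, algorithm 1.1 then needs more steps than the properly scaled Landweber iteration, which has $k(\delta)=O(\delta^{-2})$ for $d<1/2$ and $\tau>2(1+d)/(1-2d)$ [8]. Under assumption 1.2 and (8) with $c_1>d_\tau$, the bound $O(\delta^{-2})$ of [12] therefore holds throughout the class $C^s$ if and only if $s\geqslant3/2$.

**Remark 5.3.** Any prescribed initial radius can be accommodated by scaling. Replacing $F(x)$ by $F(\lambda x)$ divides iterates and radii by $\lambda$, and leaves $d$, the residuals and the ratios unchanged. The data can also be given an error of norm exactly $\delta$. To do so, regard $F$ as a map into $X\oplus\mathbb R$ and take $y_\delta=(0,\delta)$. The steps and ratios do not change, and all squared residuals increase by $\delta^2$. Hence (8) and (15) remain valid.

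## 6. Conclusion

Under the tangential cone condition and the residual hypothesis (8), the worst-case stopping index of the standard trust region method has exponent $\max\{1/(s-1),2/s\}$ on operators of class $C^s$. For a Lipschitz derivative, the bound $O(\delta^{-2})$ improves to $O(\delta^{-1})$, and the exponent $1$ is optimal. Neither a smaller cone constant nor a better choice of radii within (6) lowers the exponent.

The upper and lower bounds still differ by a subpolynomial factor. The lower bound concerns exact solutions of the subproblem (3) and a specially built operator, which is not analytic. We do not know the exact growth of $k(\delta)$ for analytic operators satisfying (7).
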